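# On locating a center of symmetry up to a flat, without tail conditions, on non-compact symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ independent observations on a non-compact symmetric space, each geodesically symmetric about an unknown point, we construct a maximal flat that passes within $O_{\mathbb P}(n^{-1/2})$ of that point. The construction is randomized. The bound involves no tail, moment or scale condition, and the distributions may all differ. Flats of smaller dimension do not suffice. On curved spaces of rank one with largest sectional curvature $-\kappa$, the minimax risk under truncated squared distance is asymptotic to $2/(\kappa n)$.

Let $(X_i)_{i\ge1}$ be independent and identically distributed on a non-compact symmetric space $(M,d)$, with a law invariant under the geodesic symmetry about $\mu$. Lee and Jung (2025) proved that the sample Fréchet mean $\mu_n$ obeys the Kolmogorov–Feller weak law:

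$$n\,\mathbb P\{d(X_1,\mu)>n\}\to0\quad\Longrightarrow\quad \mu_n\overset{\mathbb P}{\to}\mu. \tag{1}$$

They also treated non-identical distributions, under two tail conditions. In their work symmetry identifies $\mu$, and the tail conditions make it recoverable. We ask what can be recovered from symmetry alone, by any estimator.

In $\mathbb R^k$ the answer is essentially nothing. Gaussian observations with rapidly growing variances carry an arbitrarily small total amount of information, and one cannot even find a hyperplane near $\mu$. The bounds we know on curved spaces reflect this. Those for Fréchet means and their robust versions are stated in terms of variances or other measures of spread (Sturm, 2003; Yun and Park, 2022; Brunel and Serres, 2025; Schötz, 2026). Chen (2024) obtains optimal rates within given radial families. Jiang, Chang and Mostajeran (2026) need no moments to prove consistency of their Busemann median, but that result concerns a fixed law with a unique median. We have found no error bound that holds over all symmetric laws.

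We show that curvature makes such a bound possible. If $M$ has dimension $k$ and rank $r$, the data determine an $r$-dimensional flat within $O_{\mathbb P}(n^{-1/2})$ of $\mu$, with a constant that depends only on $M$. Thus $k-r$ coordinates of the center can be estimated under symmetry alone. We prove that this dimension and this rate are optimal, and we find the exact minimax constant in rank one. We also determine which larger symmetry groups allow $\mu$ itself to be estimated.

The first step of our estimator minimizes a discrepancy between a sample and its reflection, as Schuster and Narvarte (1973) did on the line. Its analysis uses a Vapnik–Chervonenkis class, as does that of Jiang, Chang and Mostajeran (2026). The geometric step is a quantitative relative of a theorem of Adams and Ballmann (1998): an amenable group of isometries of a proper Hadamard space fixes a point at infinity or preserves a flat. The use of boundary dynamics to constrain invariant measures goes back to Furstenberg (1963).

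## 1. A law of large numbers up to a flat

A *non-compact symmetric space* here means a product $M=\mathbb R^{k_0}\times M'$ with $M'$ of non-compact type. We write $k$ for its dimension and $s_x$ for the geodesic symmetry about $x$. A *flat* is a complete totally geodesic submanifold isometric to a Euclidean space. All maximal flats have the same dimension $r$, the *rank*. Our reference for these spaces is Helgason (1978).

Lee and Jung (2025, Proposition 1) showed that a distribution has at most one center of symmetry. A finite sample cannot distinguish exact from approximate symmetry, so we need a stable form of this statement.

**Definition 1.** A point $x\in M$ is an *$\epsilon$-center* of a distribution $P$ if $|P(E)-P(s_xE)|\le\epsilon$ for all Borel sets $E\subset M$.

**Proposition 1.** *There are $\epsilon_0,C>0$, depending only on $M$, such that for every $P$ and every $\epsilon\le\epsilon_0$, all $\epsilon$-centers of $P$ lie within distance $C\epsilon$ of one maximal flat. Conversely, for every $\epsilon>0$, each bounded subset of a flat consists of $\epsilon$-centers of a single distribution.*

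The proof is in Appendix A. Our assumption on the data is Condition (C) of Lee and Jung.

**(C)** The $M$-valued random variables $X_1,X_2,\ldots$ are independent, and there is a $\mu\in M$ with $s_\mu(X_i)\overset{d}{=}X_i$ for all $i$.

We define the estimator when $k_0=0$. In general, one applies it to the $M'$-components of the data and multiplies the resulting flat by $\mathbb R^{k_0}$.

Let $G$ be the isometry group of $M$ and $\mathfrak g$ its Lie algebra. Let $\mathfrak n$ be the nilpotent part of an Iwasawa decomposition, and $m=\dim\mathfrak n$. The *Furstenberg boundary* is the compact space $\mathcal B=\{\mathrm{Ad}(g)\mathfrak n:g\in G\}$. For hyperbolic space it is the sphere at infinity. The stabilizer of any $x\in M$ acts transitively on $\mathcal B$ and preserves a unique probability measure $\nu_x$. These measures satisfy $g_*\nu_x=\nu_{gx}$.

For $\xi\in\mathcal B$, let $z_\xi$ span the line $\Lambda^m\xi\subset\Lambda^m\mathfrak g$. Let $\mathcal A$ be the $G$-invariant class of sets $\{\xi:Q(z_\xi)>0\}$, where $Q$ is a real quartic form on $\Lambda^m\mathfrak g$. For a probability measure $\nu$ on $\mathcal B$, put

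$$D_\nu(x)=\sup_{A\in\mathcal A}|\nu(A)-\nu(s_xA)|,\qquad W_\nu(p)=\min_{F\ni p}\ \sup\{d(x,F):D_\nu(x)\le\epsilon_0\}. \tag{2}$$

Here $F$ ranges over the maximal flats through $p$, $\sup\emptyset=0$, and $\epsilon_0$ is given in (7) below. The minimum is attained, by compactness and lower semicontinuity.

The estimator is constructed as follows.

1. Given the data, draw $\xi_i\sim\nu_{X_i}$ independently, and let $\hat\nu_n=n^{-1}\sum_{i\le n}\delta_{\xi_i}$.
2. Let $\hat p_n$ minimize $D_{\hat\nu_n}$, which takes finitely many values.
3. Let $\hat F_n$ be a flat attaining $W_{\hat\nu_n}(\hat p_n)$.

**Theorem 1.** *There is a constant $C$, depending only on $M$, with the following property. Suppose that Condition (C) holds, and that at most $\eta n$ of $X_1,\ldots,X_n$ are then replaced by arbitrary points, where $\eta\ge0$. For all $n\ge1$ and $t\ge0$,*

$$\mathbb P\Big\{d(\mu,\hat F_n)\wedge1>C\Big(\frac{1+t}{\sqrt n}+\eta\Big)\Big\}\le e^{-t^2/2}. \tag{3}$$

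*In particular, without replacements, $d(\mu,\hat F_n)\to0$ almost surely.*

Theorem 1 is proved in Appendix B. It rests on the following deterministic statement.

**Lemma 1.** *Let $k_0=0$. There is a $W_0<\infty$, depending only on $M$, such that $W_\nu(p)\le W_0$ whenever $D_\nu(p)\le\epsilon_0$. In that case, every flat $F$ attaining $W_\nu(p)$ satisfies*

$$d(x,F)\le\frac{3W_\nu(p)}{\epsilon_0}\max\{D_\nu(x),D_\nu(p)\}\qquad\text{if }D_\nu(x)\le\epsilon_0. \tag{4}$$

Its proof has three steps. First, if $p$ and $x$ are approximate centers, then $\nu$ is almost invariant under the transvection $s_xs_p$. This forces most boundary points to determine a flat through $p$ at bounded distance from $x$. Second, a dimension argument produces one flat that serves all such $x$. Third, repeated reflection extends the segment from $p$ to $x$, and convexity turns the bounded distance into the linear bound (4).

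We next ask whether Theorem 1 can be improved. All estimators below may be randomized. Define

$$R_n(M)=\inf_{\hat F}\ \sup\ \mathbb E\big[d^2(\mu,\hat F)\wedge1\big],$$

where $\hat F$ is a maximal flat computed from $X_1,\ldots,X_n$, and the supremum is over all sequences satisfying (C). We truncate the loss because a sample from a two-point law may show only one of the two points.

**Theorem 2.**

*(i) Let $\hat E_n$ be any estimators whose values are flats of dimension less than $r$. For all $R,\delta>0$, some sequence satisfying (C) has $\liminf_n\mathbb P\{d(\mu,\hat E_n)\le R\}\le\delta$.*

*(ii) If $r<k$, then $0<\liminf_n nR_n(M)\le\limsup_n nR_n(M)<\infty$.*

*(iii) If $r=1<k$ and the largest sectional curvature of $M$ is $-\kappa$, then*

$$\lim_{n\to\infty}nR_n(M)=\frac2\kappa .$$

The lower bounds are proved in Appendix C. Those in (ii) and (iii) already hold for identically distributed data. The upper bound in (iii) uses a refinement of $\hat F_n$, given in Appendix D. The constant is the same for real, complex and quaternionic hyperbolic spaces and the Cayley plane, whatever the dimension.

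Part (i) rules out point estimation under (C). More symmetry can restore it. Let $L$ be a compact group of isometries that fixes a point $o$ and contains $s_o$.

**(C$_L$)** The $X_i$ are independent, and there is an isometry $g$ such that the law of every $X_i$ is invariant under $gLg^{-1}$. We put $\mu=go$.

**Theorem 3.** *If $L$ preserves no flat of positive dimension through $o$, then under (C$_L$) the bound (3) holds for $d(\mu,\hat p_n)$, with $C$ depending only on $M$ and $L$. Otherwise, no estimator converges in probability to $\mu$ for all sequences satisfying (C$_L$).*

We have not tracked the dependence of $C$ on $M$, and we make no claim about the cost of computing $\hat F_n$. These two matters remain open, as does the exact constant in higher rank.

## 2. Examples

**Example 1 (Symmetric positive-definite matrices).** With the affine-invariant metric, $\mathrm{Sym}^+(q)$ has dimension $q(q+1)/2$ and rank $q$. Its maximal flats are the sets $\{B\Lambda B^\top:\Lambda\text{ positive diagonal}\}$ with $B$ invertible. Theorem 1 therefore yields a matrix $\hat B_n$ such that

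$$\hat B_n^{-1}\mu\hat B_n^{-\top}=\Lambda^{1/2}e^{E}\Lambda^{1/2},\qquad \|E\|_F=O_{\mathbb P}(n^{-1/2}),$$

for some positive diagonal $\Lambda$ and symmetric $E$. In the estimated basis, all $q(q-1)/2$ correlations of $\mu$ are $O_{\mathbb P}(n^{-1/2})$, uniformly under (C).

Lee and Jung (2025, Example 3) consider log-Gaussian matrices with variances $i^\alpha$, where $0<\alpha<1$. For $\alpha>1$ the Fréchet mean diverges, since $\log\det\mu_n=n^{-1}\sum_i\log\det X_i$ is Gaussian with variance of order $n^{\alpha-1}$. The conclusion above holds for every sequence of variances.

**Example 2 (Rotational symmetry).** On the hyperbolic plane of curvature $-1$, Condition (C) asks for invariance under the half-turn about $\mu$. The point $\mu$ cannot be estimated consistently over this class, but a geodesic near it can be found with minimax risk $(2+o(1))/n$. A quarter-turn preserves no geodesic. Under quarter-turn invariance, Theorem 3 therefore estimates $\mu$ itself at rate $n^{-1/2}$. Theorem 3 also covers isotropic data with arbitrary, non-identical radial laws on any $M$ with $k_0=0$.

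## Appendix A: Proofs of Lemma 1 and Proposition 1

Projection onto $M'$ commutes with geodesic symmetries, and the maximal flats of $M$ are the products of $\mathbb R^{k_0}$ with those of $M'$. For Proposition 1 and Theorem 1 we may thus assume $k_0=0$.

Fix $p\in M$, with Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ and $\mathfrak p\cong T_pM$. Let $\mathsf B$ be the Killing form. For $x\in M$, set

$$\langle Y,Z\rangle_x=-\mathsf B(Y,\mathrm{Ad}(s_x)Z).$$

This is an inner product on $\mathfrak g$, and $|\mathrm{Ad}(g)Y|_{gx}=|Y|_x$. We omit the subscript when $x=p$. For $v\in\mathfrak p$ and $x=e^vp$, we have $s_xs_p=e^{2v}$. By homogeneity, no constant below depends on $p$.

Let $\pi$ be the representation of $\mathfrak g$ on $\Lambda^m\mathfrak g$ induced by $\mathrm{ad}$. Both $\mathrm{ad}\,Y$ and $\pi(Y)$ are skew-symmetric for $Y\in\mathfrak k$ and symmetric for $Y\in\mathfrak p$. Define the usual moment map $H:\mathcal B\to\mathfrak p$ by

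$$\langle H(\xi),Y\rangle=\frac{\langle\pi(Y)z_\xi,z_\xi\rangle}{|z_\xi|^2},\qquad Y\in\mathfrak g. \tag{5}$$

Each $\xi$ occurs in an Iwasawa decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak a\oplus\xi$. The right side of (5) vanishes on $\mathfrak k\oplus\xi=\mathfrak a^\perp$. On $\mathfrak a$ it equals the sum of the positive roots, counted with multiplicity. Hence $H(\xi)$ is a regular element of $\mathfrak a$, and every root has absolute value at least some fixed $c_0>0$ on it.

Let $F(\xi)=e^{\mathfrak a}p$ be the corresponding maximal flat, and put

$$\Phi(v,\xi)=|\sinh(\mathrm{ad}\,v)H(\xi)|,\qquad v\in\mathfrak p .$$

For $v\ne0$, let $\lambda(v)$ be the smallest absolute value of a nonzero eigenvalue of $\mathrm{ad}\,v$.

**Lemma 2.** *There are constants $C_0,C_1$ and an integer $N_1\ge1$, depending only on $M$, such that the following hold.*

*(a) $d(e^vp,F(\xi))\le C_0\Phi(v,\xi)$.*

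*(b) For $v,w\in\mathfrak p$, $\delta\ge0$ and $s\in\mathbb R$, the sets $\{\xi:\Phi(v,\xi)>\delta\}$ and $\{\xi:\langle H(\xi),w\rangle>s\}$ belong to $\mathcal A$.*

*(c) For each $v\neq0$ and $\xi$, all but at most $N_1$ integers $j$ satisfy $\Phi(v,e^{2jv}\xi)\le C_1e^{-\lambda(v)}$.*

*Proof.* (a) We may use the metric induced by $\mathsf B$, which differs from $d$ by a constant multiple on each irreducible factor. Write $H=H(\xi)$ and $x=e^vp$. Since $\cosh(\mathrm{ad}\,v)H\in\mathfrak p$ and $\sinh(\mathrm{ad}\,v)H\in\mathfrak k$,

$$|H|_x^2=|e^{-\mathrm{ad}\,v}H|^2=|H|^2+2\Phi(v,\xi)^2.$$

Let $e^ap$, with $a\in\mathfrak a$, be the point of $F(\xi)$ nearest to $x$. Then $e^{-a}x=e^wp$ for some $w\in\mathfrak p$ with $w\perp\mathfrak a$ and $|w|=d(x,F(\xi))$. As $\mathrm{Ad}(e^a)$ fixes $H$, we have $|H|_x=|H|_{e^{-a}x}$. Therefore

$$\Phi(v,\xi)=\Phi(w,\xi)\ge|[w,H]|\ge c_0|w|.$$

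(b) By (5), $|z_\xi|^2H(\xi)$ is quadratic in $z_\xi$. So $|z_\xi|^4(\Phi^2-\delta^2)$ and $|z_\xi|^4(\langle H,w\rangle-s)$ are quartic forms.

(c) Let $(Y_i)$ be an orthonormal eigenbasis of $\mathrm{ad}\,v$, with eigenvalues $\lambda_i$. Write $z_\xi=\sum_az_a$ as a sum of nonzero eigenvectors of $\pi(v)$ with distinct eigenvalues $a$. Then $e^{tv}\xi$ is represented by $\sum_ae^{ta}z_a$. For $a\ne b$, let $t_{ab}$ solve $e^{ta}|z_a|=e^{tb}|z_b|$.

The operator $\pi(Y_i)$ maps the $a$-eigenspace into the $(a+\lambda_i)$-eigenspace. For $\lambda_i\ne0$, (5) thus gives

$$|\langle H(e^{tv}\xi),Y_i\rangle|\le\|\pi(Y_i)\|\sum_{b-a=\lambda_i}\frac{e^{t(a+b)}|z_a||z_b|}{e^{2ta}|z_a|^2+e^{2tb}|z_b|^2}=\sum_{b-a=\lambda_i}\frac{\|\pi(Y_i)\|}{2\cosh\{\lambda_i(t-t_{ab})\}}. \tag{6}$$

Moreover,

$$\Phi(v,e^{tv}\xi)\le\sum_i|\sinh\lambda_i|\,|\langle H(e^{tv}\xi),Y_i\rangle|,$$

and $|\sinh\lambda|/\cosh(\lambda s)\le e^{-|\lambda|}$ when $|s|\ge2$. The asserted bound therefore holds whenever $t=2j$ is at distance at least $2$ from every $t_{ab}$. This excludes at most $N_1=2(\dim\Lambda^m\mathfrak g)^2$ integers. ∎

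Set

$$N=k(k+1)/2,\qquad \epsilon_0=(16N^2N_1)^{-1}. \tag{7}$$

For $g\in G$, let $\ell_\nu(g)=\sup_{A\in\mathcal A}|\nu(A)-\nu(gA)|$, so that $D_\nu(x)=\ell_\nu(s_x)$. Since $\mathcal A$ is $G$-invariant, $\ell_\nu(g^{-1})=\ell_\nu(g)$ and $\ell_\nu(gh)\le\ell_\nu(g)+\ell_\nu(h)$.

**Lemma 3.** *Let $\nu$ be a probability measure on $\mathcal B$.*

*(a) If $v\ne0$ and $\ell_\nu(e^{2v})\le2\epsilon_0$, then $\nu\{\xi:\Phi(v,\xi)>C_1e^{-\lambda(v)}\}\le1/(2N)$.*

*(b) Let $D_\nu(p)\le\epsilon_0$ and $\delta>0$. Suppose that $\nu\{\xi:\Phi(v,\xi)>\delta\}\le1/(2N)$ for every $v$ with $\ell_\nu(e^{2v})\le2\epsilon_0$. Then $W_\nu(p)\le C_0\sqrt N\delta$.*

*Proof.* (a) Call the set $A$, and put $g=e^{2v}$. By Lemma 2(b) and (c), for every integer $J\ge1$,

$$N_1\ge\sum_{j=0}^{J-1}\nu(g^{-j}A)\ge\sum_{j=0}^{J-1}\{\nu(A)-2j\epsilon_0\}\ge J\nu(A)-J^2\epsilon_0 .$$

Take $J=4NN_1$.

(b) Let $V=\{v:\ell_\nu(e^{2v})\le2\epsilon_0\}$. We have $\Phi(v,\xi)^2=q_v(H(\xi))$, where $q_v$ is a nonnegative quadratic form on $\mathfrak p$. The quadratic forms on $\mathfrak p$ span a space of dimension $N$.

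We use Auerbach's maximal-determinant argument. Given a finite set $V'\subset V$, choose among the forms $q_v$, $v\in V'$, a basis of their span with largest absolute determinant. By Cramer's rule, each of these forms has coefficients in $[-1,1]$ in that basis. By a union bound, with $\nu$-probability at least $1/2$ every basis form is at most $\delta^2$ at $H(\xi)$. Hence some $\xi$ satisfies $\Phi(v,\xi)^2\le N\delta^2$ for all $v\in V'$.

These are closed conditions on the compact space $\mathcal B$, so one $\xi$ satisfies them for all $v\in V$. If $D_\nu(e^vp)\le\epsilon_0$, then $v\in V$ by subadditivity. Lemma 2(a) finishes the proof. ∎

*Proof of Lemma 1.* Lemma 3 gives $W_\nu(p)\le W_0:=C_0C_1\sqrt N$.

Let $x=e^vp$ and $\epsilon=\max\{D_\nu(x),D_\nu(p)\}\le\epsilon_0$. For an integer $J\ge1$, the symmetry about $x_J=e^{Jv}p$ is $(s_xs_p)^{J-1}s_x$. Hence $D_\nu(x_J)\le(2J-1)\epsilon$. The function $d(\cdot,F)$ is convex and vanishes at $p$. So if $(2J-1)\epsilon\le\epsilon_0$, then

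$$d(x,F)\le d(x_J,F)/J\le W_\nu(p)/J .$$

When $\epsilon=0$, let $J\to\infty$. Otherwise the largest admissible $J$ satisfies $3J\epsilon\ge(2J+1)\epsilon>\epsilon_0$, which gives (4). ∎

*Proof of Proposition 1.* Put $\nu=\int\nu_y\,P(dy)$. Then $\nu(s_xA)=\int\nu_{s_xy}(A)\,P(dy)$, so every $\epsilon$-center $x$ has $D_\nu(x)\le\epsilon$. If there is an $\epsilon$-center, take it as $p$ in Lemma 1. For the converse, take an isotropic Gaussian law on the flat with sufficiently large variance. ∎

## Appendix B: Proofs of Theorems 1 and 3

On finitely many points, every sign pattern of $\mathcal A$ is realized by a form with rational coefficients that vanishes at none of them. Thus $D_{\hat\nu_n}(x)$ is jointly lower semicontinuous in $x$ and the $\xi_i$. Standard selection theorems then allow $\hat p_n$ and $\hat F_n$ to be chosen measurably.

For the sample before any replacement, put

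$$\Delta_n=2\sup_{A\in\mathcal A}|\hat\nu_n(A)-\mathbb E\hat\nu_n(A)|.$$

The positivity sets of a $V$-dimensional space of functions have Vapnik–Chervonenkis dimension at most $V$ (Dudley, 1978). For such a class the expected supremum above is at most an absolute constant times $\sqrt{V/n}$. This is Theorem 8.3.23 of Vershynin (2018), whose proof by symmetrization and chaining needs only independence. Changing one $\xi_i$ changes $\Delta_n$ by at most $2/n$, so the bounded differences inequality gives

$$\mathbb P\{\Delta_n>(C+t)/\sqrt n\}\le e^{-t^2/2}. \tag{8}$$

If an isometry $g$ preserves the law of every $X_i$, it preserves the law of every $\xi_i$. Then $\ell_{\hat\nu_n}(g)\le\Delta_n$. After the replacements, keeping the same $\xi_i$ for the unaltered observations, we have

$$\ell_{\hat\nu_n}(g)\le\Delta:=\Delta_n+2\eta \tag{9}$$

simultaneously for all such $g$.

*Proof of Theorem 1.* By (9), $D_{\hat\nu_n}(\hat p_n)\le D_{\hat\nu_n}(\mu)\le\Delta$. If $\Delta\le\epsilon_0$, Lemma 1 gives $d(\mu,\hat F_n)\le3W_0\Delta/\epsilon_0$. Otherwise $1\le\Delta/\epsilon_0$. In both cases $d(\mu,\hat F_n)\wedge1\le C\Delta$, and (3) follows from (8). For almost sure convergence, take $t=2\sqrt{\log n}$ and apply the Borel–Cantelli lemma. ∎

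*Proof of Theorem 3.* Suppose that $L$ preserves no flat of positive dimension through $o$. Then $k_0=0$, because the Euclidean factor through $o$ is $L$-invariant.

No $L$-orbit of a unit vector in $T_oM$ lies in a maximal abelian subspace $\mathfrak a$. If one did, its span would be tangent to an invariant flat. By compactness there is a $c>0$ with

$$\max_{l\in L}\mathrm{dist}(lv,\mathfrak a)\ge c\|v\|\qquad\text{for all }v\text{ and }\mathfrak a. \tag{10}$$

The same inequality holds at $\mu$ for $gLg^{-1}$.

For $l\in gLg^{-1}$ we have $s_{l\hat p_n}=ls_{\hat p_n}l^{-1}$, so (9) gives $D_{\hat\nu_n}(l\hat p_n)\le3\Delta$. If $3\Delta\le\epsilon_0$, Lemma 1 with $p=\mu$ provides one maximal flat through $\mu$ within $C\Delta$ of all the points $l\hat p_n$. The map $\mathrm{Log}_\mu$ is $1$-Lipschitz, so (10) gives $c\,d(\mu,\hat p_n)\le C\Delta$. We conclude as in Theorem 1.

Now suppose that $L$ preserves a flat $E\ni o$ of positive dimension. For $x\in E$, let the $X_i$ be independent $N(x,i^2I)$ variables on $E$. Condition (C$_L$) holds, with $g$ the transvection from $o$ to $x$. Since $\sum i^{-2}<\infty$, the laws of the whole sequence for different $x$ are mutually absolutely continuous. An estimator consistent at two distinct points would converge along a subsequence to each point almost surely under its own law. This is impossible. ∎

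## Appendix C: Sharpness of Theorem 1

*Proof of Theorem 2(i).* Identify a maximal flat with $\mathbb R^r$, and let $B_T$ be its ball of radius $T\ge1$ about $0$. Let $E$ be any flat of dimension less than $r$. The part of $E$ within $R$ of $B_T$ has diameter at most $2(T+R)$, so it is covered by $O(T^{r-1})$ unit balls. The fraction of the volume of $B_T$ lying within $R$ of $E$ is therefore $O(1/T)$, uniformly in $E$. Choose $T$ to make this fraction at most $\delta/2$.

Let $\mathbb P_x$ be the law of independent $N(x,\sigma^2i^2I_r)$ variables on the flat. For $x\in B_T$, its Kullback–Leibler divergence from $\mathbb P_0$ is at most $T^2/\sigma^2$. For large $\sigma$, Pinsker's inequality bounds the total variation distance by $\delta/2$. Hence, for every $n$,

$$\frac1{|B_T|}\int_{B_T}\mathbb P_x\{d(x,\hat E_n)\le R\}\,dx\le\frac\delta2+\mathbb E_0\frac{|\{x\in B_T:d(x,\hat E_n)\le R\}|}{|B_T|}\le\delta .$$

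Fatou's lemma gives the required $x$. ∎

For the other lower bounds, let $M_1\subset M$ be a complete totally geodesic submanifold of dimension $k_1>r$. Choose $a>0$ so that

$$q_x(y)\propto\{\cosh d(x,y)\}^{-a},\qquad x,y\in M_1,$$

is integrable on $M_1$. Then $q_x$ is geodesically symmetric about $x$, and its normalizing constant does not depend on $x$. The score is $a\tanh d(x,y)$ times the unit vector from $x$ towards $y$. It is smooth and bounded, so the family is differentiable in quadratic mean. The Fisher information $\mathcal I_x$ is nonsingular. Its largest eigenvalue $\iota\le a^2$ does not depend on $x$.

**Lemma 4.** *In this setting, $\liminf_n nR_n(M)\ge(k_1-r)/\iota$.*

*Proof.* Sample independently from $q_x$, and give $x$ the uniform prior on a closed ball of $M_1$. The model is identifiable and continuous in total variation, and its parameter set is compact. The Bernstein–von Mises theorem therefore applies at each interior point $x_0$ (van der Vaart, 1998, Theorem 10.1 and Lemma 10.6). It states that, under $q_{x_0}$, the posterior law of $h=\sqrt n\,\mathrm{Log}_{x_0}x$ is within $o_{\mathbb P}(1)$ in total variation of $N(m_n,\mathcal I_{x_0}^{-1})$, for a tight sequence $m_n$.

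Fix $T>0$. For a maximal flat $F$, let $y$ be its point nearest to $x_0$. Let $A\subset T_{x_0}M$ be the affine subspace through $\sqrt n\,\mathrm{Log}_{x_0}y$ whose direction is the parallel transport of $T_yF$. Uniformly in $F$ and in bounded $h$,

$$\{n\,d^2(x,F)\}\wedge T=\mathrm{dist}^2(h,A)\wedge T+o(1).$$

Indeed, both truncated quantities equal $T$ unless $d(x_0,F)=O(n^{-1/2})$. In the remaining case the claim follows by using normal coordinates at $x_0$.

The space $T_{x_0}M_1$ has a subspace of dimension $k_1-r$ orthogonal to the direction of $A$. Projection onto it sends $A$ to a point, and sends $N(m_n,\mathcal I_{x_0}^{-1})$ to a Gaussian law with covariance at least $\iota^{-1}I$. By Anderson's inequality, the posterior mean of $n\{d^2(x,F)\wedge1\}$ is at least

$$\mathbb E[(\chi^2_{k_1-r}/\iota)\wedge T]-o_{\mathbb P}(1),$$

uniformly in $F$. Take expectations, integrate over $x_0$ using Fatou's lemma, and let $T\to\infty$. ∎

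Taking $M_1=M$ and $a$ large gives the lower bound in Theorem 2(ii). The upper bound follows by integrating (3).

For (iii), rescale so that $\kappa=1$. This changes the truncation level of the loss, which has no effect on either bound. Every curved rank-one space then contains a totally geodesic real hyperbolic plane of curvature $-1$, and we take this plane as $M_1$. Any $a>1$ is admissible, and isotropy gives $\iota\le a^2/2$. Letting $a\downarrow1$ in Lemma 4 gives $\liminf_n nR_n(M)\ge2$.

## Appendix D: The upper bound in Theorem 2(iii)

Let $r=1<k$ and $\kappa=1$. We use the following standard facts.

- The boundary $\mathcal B$ is the sphere at infinity. If $u(x,\xi)$ is the unit vector at $x$ pointing to $\xi$, then $u(x,s_x\xi)=-u(x,\xi)$. The vector $H(\xi)$ is a fixed positive multiple of $u(p,\xi)$.
- The Busemann function of $\xi$ has gradient $-u$ and Hessian $S(u)=\{-R(\cdot,u)u\}^{1/2}$, where $R$ is the curvature tensor. By homogeneity, its covariant derivatives of each order are uniformly bounded.
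- The operator $S(u)=S(-u)$ vanishes on $u$, and its eigenvalues on $u^\perp$ lie in $\{1,2\}$.

For a probability measure $\nu$ on $\mathcal B$, put

$$U(x)=\int u\,d\nu,\qquad\Sigma(x)=\int uu^\top d\nu,\qquad\Gamma(x)=\int S(u)\,d\nu,$$

with $u=u(x,\cdot)$. Then $\nabla U=-\Gamma$, $\mathrm{tr}\,\Sigma=1$ and $I-\Sigma\preceq\Gamma\preceq2I$. Also

$$\|U(x)\|\le D_\nu(x). \tag{11}$$

To see this, let $w$ be a unit vector. The caps $A_s=\{\xi:\langle u(x,\xi),w\rangle>s\}$ belong to $\mathcal A$ by Lemma 2(b), and $2\langle U(x),w\rangle=\int_{-1}^1\{\nu(A_s)-\nu(s_xA_s)\}\,ds$.

The first lemma shows that the constant in (4) is small when $\nu$ concentrates near two opposite points.

**Lemma 5.** *For every $\tau>0$ there is a $c\in(0,1/4)$ such that $D_\nu(p)\le\epsilon_0$ and $\|\Sigma(p)\|>1-2c$ imply $W_\nu(p)\le\tau$.*

*Proof.* By homogeneity we may fix $p$. Put $\delta=\tau/(C_0\sqrt N)$. If the claim fails, Lemma 3(b) provides measures $\nu_j$ and vectors $v_j\ne0$ with

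$$D_{\nu_j}(p)\le\epsilon_0,\quad\|\Sigma_j(p)\|\to1,\quad\ell_{\nu_j}(e^{2v_j})\le2\epsilon_0,\quad\nu_j\{\Phi(v_j,\cdot)>\delta\}>\frac1{2N}.$$

In rank one, $\lambda(v)$ is proportional to $|v|$. So $(v_j)$ is bounded, by Lemma 3(a). Along a subsequence, $v_j\to v$ and $\nu_j\to\nu_\infty$ weakly. The limit is supported on two points $\xi_\pm$ that are opposite as seen from $p$. By (11), each has mass at least $(1-\epsilon_0)/2>2\epsilon_0$.

Suppose that $e^{2v}$ sends one of these points outside $\{\xi_+,\xi_-\}$. Take an open cap $A\in\mathcal A$ about its image whose closure contains neither $\xi_+$ nor $\xi_-$. Then $\nu_j(A)\to0$, while $\liminf_j\nu_j(e^{-2v_j}A)>2\epsilon_0$. This contradicts the bound on $\ell_{\nu_j}(e^{2v_j})$.

So $e^{2v}$ permutes $\xi_\pm$, and $e^{4v}$ fixes both. A nontrivial transvection fixes only the two ends of its axis. Hence $v$ is a multiple of $u(p,\xi_+)$, and $\Phi(v,\xi_\pm)=0$. By continuity, $\nu_j\{\Phi(v_j,\cdot)>\delta\}\to0$, a contradiction. ∎

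The second lemma is the source of the constant $2$. Let $\mathcal K_c$ be the compact set of pairs of symmetric $k\times k$ matrices with

$$\Sigma\succeq0,\qquad \mathrm{tr}\,\Sigma=1,\qquad \|\Sigma\|\le1-c,\qquad I-\Sigma\preceq\Gamma\preceq2I.$$

For a unit vector $w$, let $P_w$ be the orthogonal projection onto $(\Gamma^{-1}w)^\perp$, and set

$$\psi(\Sigma,\Gamma,w)=\mathrm{tr}(P_w\Gamma^{-1}\Sigma\Gamma^{-1}P_w).$$

Let $\omega_\Sigma$ be the law on the unit sphere with density proportional to $\exp(\beta\langle\Sigma w,w\rangle)$.

**Lemma 6.** *For all $c,\tau>0$ there is a $\beta$ such that $\int\psi(\Sigma,\Gamma,w)\,\omega_\Sigma(dw)\le2+2\tau$ on $\mathcal K_c$.*

*Proof.* Let $w_1,\ldots,w_k$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. If $y\perp\Gamma^{-1}w_1$, then $y'=\Gamma^{-1}y$ is orthogonal to $w_1$. Therefore

$$\|y\|\|y'\|\ge\langle\Gamma y',y'\rangle\ge(1-\sigma_2)\|y'\|^2,$$

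and so $\|P_{w_1}\Gamma^{-1}\|=\|\Gamma^{-1}P_{w_1}\|\le(1-\sigma_2)^{-1}$. Since $P_{w_1}\Gamma^{-1}w_1=0$ and $\sigma_2\le1/2$,

$$\psi(\Sigma,\Gamma,w_1)=\sum_{j\ge2}\sigma_j\|P_{w_1}\Gamma^{-1}w_j\|^2\le\frac{1-\sigma_1}{(1-\sigma_2)^2}\le\frac1{1-\sigma_2}\le2 .$$

By continuity and compactness, $\psi$ is bounded, and there is a $\theta>0$ such that $\psi\le2+\tau$ whenever $\langle\Sigma w,w\rangle\ge\sigma_1-\theta$. On a cap of radius $\theta/4$ about $w_1$ we have $\langle\Sigma w,w\rangle\ge\sigma_1-\theta/2$. The set $\{\langle\Sigma w,w\rangle<\sigma_1-\theta\}$ thus has $\omega_\Sigma$-measure $O(e^{-\beta\theta/2})$, uniformly in $\Sigma$. Take $\beta$ large. ∎

*Proof of the upper bound.* Fix $\tau>0$, and take $c$ and $\beta$ from Lemmas 5 and 6. Compute $U,\Sigma,\Gamma$ from $\hat\nu_n$, and write $\hat p=\hat p_n$. Define a geodesic $\tilde F_n$ as follows.

- If $\|\Sigma(\hat p)\|>1-2c$, put $\tilde F_n=\hat F_n$.
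- Otherwise, draw $w\sim\omega_{\Sigma(\hat p)}$ and put $\tilde p=\mathrm{Exp}_{\hat p}\{\Gamma(\hat p)^{-1}U(\hat p)\}$. Let $\tilde F_n$ pass through $\tilde p$ in the direction of the parallel transport of $\Gamma(\hat p)^{-1}w$.

The point $\tilde p$ is one Newton step towards the barycenter of $\hat\nu_n$ in the sense of Douady and Earle (1986).

By (8), $\mathbb E\Delta_n^j=O(n^{-j/2})$ for each $j$. For a fixed $\delta\in(0,\epsilon_0]$, the event $\Delta_n>\delta$ contributes an exponentially small amount to the truncated risk. These bounds are uniform under (C). From now on, suppose that $\Delta_n\le\delta$.

**Case I:** $\|\Sigma(\hat p)\|>1-2c$. Lemmas 1 and 5 give $d(\mu,\tilde F_n)\le3\tau\Delta_n/\epsilon_0$. This case contributes at most $C\tau^2/n$ to the risk, where $C$ depends only on $M$.

**Case II:** $\|\Sigma(\hat p)\|\le1-2c$. Here implied constants may depend on $M$, $c$ and $\beta$. Since $\Gamma(\hat p)\succeq2cI$, we have $\Gamma\succeq cI$ on a ball about $\hat p$ whose radius $\rho>0$ depends only on $M$ and $c$. Elsewhere $\Gamma\succeq0$. Integrating $\nabla U=-\Gamma$ along the geodesic from $\hat p$ to $\mu$, and using (11), gives

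$$c\min\{\rho,d(\hat p,\mu)\}\le\|U(\hat p)\|+\|U(\mu)\|\le2\Delta_n .$$

For small $\delta$ it follows that $d(\hat p,\mu)=O(\Delta_n)$ and $\|\Sigma(\mu)\|\le1-c$.

Identify tangent spaces by parallel transport, put $y=\mathrm{Log}_\mu\hat p$, and let $U,\Sigma,\Gamma$ denote the values at $\mu$. Taylor's formula gives

$$U(\hat p)=U-\Gamma y+O(\Delta_n^2),\qquad\Gamma(\hat p)=\Gamma+O(\Delta_n),\qquad\Sigma(\hat p)=\Sigma+O(\Delta_n).$$

Hence $\mathrm{Log}_\mu\tilde p=\Gamma^{-1}U+O(\Delta_n^2)$. In normal coordinates at $\mu$, the direction of $\tilde F_n$ at $\tilde p$ is within $O(\Delta_n)$ of that of $\Gamma^{-1}w$. Consequently

$$d(\mu,\tilde F_n)\le\|P_w\Gamma^{-1}U\|+O(\Delta_n^2).$$

The densities of $\omega_{\Sigma(\hat p)}$ and $\omega_\Sigma$ have ratio $1+O(\Delta_n)$, and $\|U\|\le\Delta_n$. So Case II contributes at most

$$\mathbb E\Big[1_{\{\|\Sigma\|\le1-c\}}\int\|P_w\Gamma^{-1}U\|^2\,\omega_\Sigma(dw)\Big]+O(n^{-3/2}). \tag{12}$$

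Now replace each $\xi_i$ by $s_\mu\xi_i$ independently with probability $1/2$. By (C), the joint law is unchanged. The matrices $\Sigma$ and $\Gamma$ are unchanged, and $UU^\top$ averages to $\Sigma/n$. By Lemma 6, the expectation in (12) is therefore at most $(2+2\tau)/n$.

Adding the two cases gives $\limsup_n nR_n(M)\le2+2\tau+C\tau^2$. Let $\tau\downarrow0$. ∎
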